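\documentclass[final]{siamltex}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\FF}{{\mathbb F}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\bG}{{\mathbf G}}
\newcommand{\bV}{{\mathbf V}}
\newcommand{\bK}{{\mathbf K}}
\newcommand{\Lim}{\operatorname{lim}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\GL}{\operatorname{GL}}

\begin{document}

\title{A note on Roth's theorem for affine group actions over commutative rings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Let $R$ be a commutative ring, and let an affine group scheme $G$ act on an affine scheme $V$, both of finite presentation over $R$. Assume that $v\in V(R)$ has a limit $v_0$ along a cocharacter $\lambda$ of $G$. We prove that if some element of $G(R)$ takes $v_0$ to $v$, then so does an element of $G(R)$ that $\lambda$ contracts to the identity. Roth's criteria for Sylvester and $\star$-Sylvester equations are linear instances of this statement, which also gives consistency criteria for nonlinear matrix equations. If $R$ is a finitely generated ring, it is enough to compare the orbits over its finite quotients. Over fields, we answer a question of Bate, Martin, R\"ohrle, and Tange, and show that accessibility of rational orbits is a partial order. We also extend Miyata's splitting theorem to modules with finitely many multilinear operations and a finite filtration with finitely presented quotients.
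\end{abstract}

\begin{keywords}
Roth's theorem, Sylvester equation, congruence, nonlinear matrix equation, group scheme, cocharacter, local-global principle, Miyata's theorem.
\end{keywords}

\begin{AMS}
15A24, 14L30, 14L15, 20G15, 16W70.
\end{AMS}

The {\em Sylvester equation} $AX-XB=C$ has a solution exactly when the matrices
\begin{equation}\label{sim}
\begin{bmatrix}A&C\\0&B\end{bmatrix}\qquad\mbox{and}\qquad\begin{bmatrix}A&0\\0&B\end{bmatrix}
\end{equation}
are similar. Roth proved this over fields \cite{roth}. It remains true over commutative rings, both for one equation \cite{gustafson} and for systems \cite{guralnick}, and it fails for operators on a Hilbert space \cite{rosenblum}. Its counterpart for modules is Miyata's theorem \cite{miyata}: a short exact sequence of finitely generated modules, over a module-finite algebra over a commutative Noetherian ring, splits whenever its middle term is isomorphic to the direct sum of the other two.

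For the {\em $\star$-Sylvester equation} $AX-X^\star B=C$, with $\star$ the transpose or the conjugate transpose, the corresponding criterion is the $\star$-congruence of
\begin{equation}\label{cong}
\begin{bmatrix}C&-A\\B&0\end{bmatrix}\qquad\mbox{and}\qquad\begin{bmatrix}0&-A\\B&0\end{bmatrix}.
\end{equation}
Over fields of characteristic different from $2$, see \cite{dd,wimmer} for one equation and De Ter\'an \cite{deteran} for systems. Coupled systems in several unknowns are treated in \cite{dk} and, over skew fields of finite dimension over their center, in \cite{dfks}, with the same restriction on the characteristic.

De Ter\'an \cite{deteran} points out that the two criteria differ essentially in the group action that is used, and this suggests asking which actions have a Roth theorem. To make the question precise, apply to the first matrix in \eqref{sim} the similarity by ${\rm diag}(tI,I)$, or to the first matrix in \eqref{cong} the congruence by ${\rm diag}(tI,t^{-1}I)$. In both cases the second matrix is the limit as $t\to0$. The solutions of the equation correspond to the {\em block unitriangular} transformations between the two matrices, and a transformation is block unitriangular if and only if its conjugates by the one-parameter group tend to the identity. So both criteria say the same thing: {\em if an object is equivalent to its limit along a one-parameter group, then it is equivalent to it through a transformation that this group contracts to the identity.} For congruence with more than two blocks, for tensors, or for algebras, the equations that such a transformation has to satisfy are no longer linear.

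This statement has been studied separately in geometric invariant theory. Bate, Martin, R\"ohrle, and Tange proved it for reductive groups over perfect fields \cite[Theorem 3.3]{bmrt}, extending a result of Kraft and Kuttler, and left open whether it holds over every field \cite[Remark 3.4]{bmrt}. Over imperfect fields it was later obtained for cocharacter-closed orbits, and under rationality hypotheses on the stabilizer \cite[Corollary 5.1, Theorem 7.1]{bhmr}. The obstacle is that a nonlinear system may become consistent after an inseparable extension, so it does not help to solve it over the algebraic closure.

Here we prove the statement over every commutative ring, for all actions of finitely presented affine group schemes on finitely presented affine schemes (Theorem \ref{main}). The group need not be reductive, smooth, or even flat. We first work over finite local rings. There, a construction of Greenberg \cite{greenberg} leads to a (usually non-reductive) algebraic group, to which we adapt the open cell argument of \cite{bmrt}. We then show that the equations are consistent over a finitely generated ring as soon as they are consistent over its finite quotients. Reduction to quotients of finite length is familiar from the linear theory, where this last step is Krull's intersection theorem. For nonlinear equations it requires an approximation argument, carried out one degree at a time.

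From now on, rings and algebras of scalars are commutative with identity, unless we say otherwise. A reader interested only in matrices may think of $G$ as a group of invertible matrices defined by finitely many polynomial equations over $R$, and of $V$ as a space of tuples of matrices. A {\em cocharacter} is a homomorphism $\lambda:{\mathbb G}_m\to G$ of group schemes over $R$. For an $R$-algebra $Q$, and points $w\in V(Q)$ and $g\in G(Q)$, set
$$
w(t):=\lambda(t)w\in V(Q[t,t^{-1}]),\qquad g(t):=\lambda(t)g\lambda(t)^{-1}\in G(Q[t,t^{-1}]).
$$
If $w(t)\in V(Q[t])$, we say that the {\em limit} $\Lim_\lambda w:=w(0)$ exists. It is fixed by $\lambda$, as we see by setting $t=0$ in $w(st)=\lambda(s)w(t)$. Limits in $G$ are defined in the same way, and
$$
U_\lambda(Q):=\{g\in G(Q)\ :\ \Lim_\lambda g=1\}.
$$
The coordinate ring $R[V]$ is $\ZZ$-graded, with $f$ of degree $d$ when $f(w(t))=t^df(w)$ identically in $w$. If $v_0\in V(R)$ is fixed by $\lambda$, then the functions of nonzero degree vanish at $v_0$, so that
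\begin{equation}\label{attr}
\Lim_\lambda w=v_0\ \Leftrightarrow\ f(w)=f(v_0)\ \mbox{ for all homogeneous $f$ of degree $\leq0$.}
\end{equation}
This applies also to $G$ and its fixed point $1$. In particular, $U_\lambda$ is a closed subgroup scheme of $G$. Finally, following \cite{bhmr}, we say that $w'$ is {\em accessible} from $w$ over $Q$ if there is a chain $w=w_0,w_1,\hdots,w_r=w'$ in $V(Q)$ with $w_j=g_j\Lim_{\lambda_j}w_{j-1}$, for some $g_j\in G(Q)$ and some cocharacters $\lambda_j$ of $G$ defined over $Q$, possibly trivial.

\begin{theorem}\label{main}
Let $R$ be a commutative ring, and let an affine group scheme $G$ act on an affine scheme $V$, both of finite presentation over $R$. Let $\lambda$ be a cocharacter of $G$, and let $v\in V(R)$ be such that $v_0=\Lim_\lambda v$ exists. The following conditions are equivalent:
\begin{itemize}
\item[{\rm(a)}] The equation $uv_0=v$ has a solution $u\in U_\lambda(R)$.
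\item[{\rm(b)}] There is some $g\in G(R)$ with $gv_0=v$.
\item[{\rm(c)}] The point $v$ is accessible from $v_0$ over some smooth, faithfully flat $R$-algebra $R'$.
\end{itemize}
If $R$ is finitely generated as a ring, they are also equivalent to:
\begin{itemize}
\item[{\rm(d)}] For every ideal $I$ of finite index in $R$, the images of $v$ and $v_0$ in $V(R/I)$ lie in the same $G(R/I)$-orbit.
\end{itemize}
\end{theorem}

\begin{proof}
(a) $\Rightarrow$ (b) $\Rightarrow$ (c), and (b) $\Rightarrow$ (d): These are immediate, with $R'=R$ in (c).

(c) $\Rightarrow$ (a), and (d) $\Rightarrow$ (a): All the data in (c), including $R'$ and the chain from $v_0$ to $v$, are given by finitely many elements of $R$ subject to finitely many identities. Hence they are defined over a finitely generated subring. After enlarging this subring, the model of $R'$ is smooth and faithfully flat over it \cite[8.8.2, 8.10.5, 17.7.8]{ega}. A solution of (a) over the subring gives one over $R$. So in both implications we may assume that $R$ is finitely generated. We denote by $\cI$ the set of its ideals of finite index, which is closed under finite intersections.

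Let $\cO$ be a finite local quotient of $R$, with residue field $\FF_q$ of characteristic $p$, and let $k$ be an algebraic closure of $\FF_q$. If $p^e\cO=0$, then $\cO$ is an algebra over the ring $W_e(\FF_q)$ of Witt vectors of length $e$, compatibly with the residue maps. Set
$$
\tO:=\cO\otimes_{W_e(\FF_q)}W_e(k).
$$
This is a local ring with nilpotent maximal ideal and residue field $k$. The argument rests on four claims, whose proofs are postponed.

\begin{itemize}
\item[(i)] If $v$ is accessible from $v_0$ over $\tO$, then $v\in U_\lambda(\tO)v_0$.

\item[(ii)] If $v\in U_\lambda(\tO)v_0$, then $v\in U_\lambda(\cO)v_0$.

\item[(iii)] Let $d\geq1$, and let $L$ be an additive subgroup of $R^r$ with $a^dL\subseteq L$ for all $a\in R$. Then $\bigcap_{I\in\cI}(L+IR^r)=L$. Moreover, every $I\in\cI$ contains some $I'\in\cI$ such that each element of $L\cap I'R^r$ is a finite sum $\sum_j a_j^d\,l_j$, with $a_j\in I$ and $l_j\in L$.

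\item[(iv)] If $v\in U_\lambda(R/I)v_0$ for all $I\in\cI$, then $v\in U_\lambda(R)v_0$.
\end{itemize}

Under (d), the hypothesis of (i) holds for every $\cO$. It also holds under (c). Indeed, $R'\otimes_Rk$ is a nonzero finitely generated $k$-algebra, so there is an $R$-homomorphism $R'\to k$. By smoothness it lifts to $R'\to\tO$, and this map takes the given chain to a chain over $\tO$. Thus (i) and (ii) give a solution of $uv_0=v$ in $U_\lambda(\cO)$, for every $\cO$. Each $R/I$ with $I\in\cI$ is a finite product of such rings $\cO$, so (iv) gives (a). We now prove the claims; (iii) is used only for (iv).

\begin{itemize}

\item Proof of (i): We begin by recalling the construction in \cite{greenberg}. As a module, $\cO$ is a finite direct sum of cyclic modules $W_{e_j}(\FF_q)$, so $\tO=\bigoplus_jW_{e_j}(k)$. Witt coordinates identify this set with an affine space over $k$. The ring operations are polynomial maps: to multiply, pad the coefficients with zeros to length $e$, compute in $W_e(k)$ with the structure constants of $\cO$, and truncate. The Teichm\"uller map
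$$
\tau:k\to\tO,\qquad\tau(a)=1\otimes(a,0,\hdots,0),
$$
is polynomial and multiplicative, with $\tau(0)=0$ and $\tau(1)=1$.

It follows that the $\tO$-points of an affine scheme of finite type form an affine algebraic set over $k$, and that morphisms of schemes induce polynomial maps. So $\bG:=G(\tO)$ is a linear algebraic group over $k$, acting on the affine algebraic set $\bV:=V(\tO)$, and $\mu(a):=\lambda(\tau(a))$ is a cocharacter of $\bG$. Define
$$
\begin{array}{l}
{\mathbf U}:=\{g\in\bG\ :\ \lim_{a\to0}\mu(a)g\mu(a)^{-1}=1\},\\[2pt]
{\mathbf P}:=\{g\in\bG\ :\ \lim_{a\to\infty}\mu(a)g\mu(a)^{-1}\mbox{ exists}\}.
\end{array}
$$
We use three facts, valid for any linear algebraic group over $k$. Every orbit is open in its closure \cite[Lemma 2.3.3]{springer}, the map from $\bG$ onto an orbit is open \cite[Theorem 5.3.2]{springer}, and ${\mathbf U}{\mathbf P}$ is open in $\bG$ \cite[Proposition 2.1.8]{cgp}.

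Suppose that $w\in\bV$ has a limit along some cocharacter of $G$ defined over $\tO$. Substituting $t=\tau(a)$ gives a morphism $k\to\bV$ that takes $k^\times$ into $\bG w$, and $0$ to the limit. So the limit belongs to $\overline{\bG w}$. Therefore $v_0\in\overline{\bG v}$ and, by accessibility, $v\in\overline{\bG v_0}$. The two orbits are open and dense in the same closed set, so $\bG v=\bG v_0$.

Hence the curve $\gamma(a):=v(\tau(a))$, for $a\in k$, lies in $\bG v_0$. The set ${\mathbf U}{\mathbf P}v_0$ is open in this orbit and contains $\gamma(0)=v_0$, so it contains $\gamma(a)=\mu(a)v$ for some $a\neq0$. It is stable under $\mu(k^\times)$, so it contains $v$. Write $v=uhv_0$, with $u\in{\mathbf U}$ and $h\in{\mathbf P}$, and set $y:=u^{-1}v=hv_0$. Then
$$
\mu(a)y=\left(\mu(a)u^{-1}\mu(a)^{-1}\right)\gamma(a)=\left(\mu(a)h\mu(a)^{-1}\right)v_0 .
$$
The second expression extends to $a=0$, with value $v_0$, and the third one extends to $a=\infty$. A morphism from the projective line to $\bV$ is constant, so $y=v_0$, that is, $v=uv_0$.

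It remains to check that $u\in U_\lambda(\tO)$. Let $f\in R[G]$ be homogeneous of degree $d\leq0$. The map $\xi(a):=f(\mu(a)u\mu(a)^{-1})=\tau(a)^df(u)$ extends to a polynomial map $k\to\tO$ with $\xi(0)=f(1)$. The identity $\tau(a)^{-d}\xi(a)=f(u)$ is polynomial in $a$, so it holds at $a=0$. It gives $f(u)=f(1)$ if $d=0$, and $f(u)=0=f(1)$ if $d<0$. Now use \eqref{attr}.

\item Proof of (ii): Let $K$ be the stabilizer of $v_0$ in $U_\lambda$. It is a closed subgroup scheme of $G$ normalized by $\lambda$, and $\bK:=K(\tO)$ is a closed subgroup of $\bG$. If $h\in\bK$, then $h(t)\in G(\tO[t])$ satisfies the equations of $K$ after inverting $t$, hence also before. So $a\mapsto h(\tau(a))$ is a curve in $\bK$ joining $1$ to $h$. This shows that $\bK$ is connected.

Raising all Witt coordinates to the $q$th power is an automorphism $\sigma$ of $\tO$ with fixed ring $\cO$. It induces a surjective endomorphism of the algebraic group $\bK$ with finitely many fixed points. By the Lang--Steinberg theorem \cite[Theorem 10.1]{steinberg}, every element of $\bK$ has the form $h\sigma(h)^{-1}$ with $h\in\bK$. Now let $u\in U_\lambda(\tO)$ satisfy $uv_0=v$. Then $\sigma(u)v_0=v$ too, so $u^{-1}\sigma(u)=h\sigma(h)^{-1}$ for some $h\in\bK$. The element $uh$ is fixed by $\sigma$, so it belongs to $U_\lambda(\cO)$, and $uhv_0=v$.

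\item Proof of (iii): Let $D$ be the subring of $R$ generated by all $d$th powers. Since $R$ is a finite module over the Noetherian subring generated by the $d$th powers of finitely many generators of $R$, the ring $D$ is finitely generated, and $R$ is a finite $D$-module. By hypothesis, $L$ is a $D$-submodule of $R^r$. In a finitely generated ring, maximal ideals have finite index, and so do products of ideals of finite index. Also, if $J\subseteq D$ is an ideal of finite index, then $JR\in\cI$. The first assertion now follows from Krull's intersection theorem, applied to the finite $D$-module $R^r/L$ at all maximal ideals of $D$.

For the second one, let $J$ be the ideal of $D$ generated by $\{a^d:a\in I\}$. Its radical contains $I\cap D$, so $J$ contains a power of $I\cap D$ and has finite index. By the Artin--Rees lemma, $L\cap J^mR^r\subseteq JL$ for some $m$. The elements of $JL$ are sums of the required form, and we take $I':=I\cap J^mR$.

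\item Proof of (iv): We will regard a point of $U_\lambda$ as a linear functional on the coordinate ring, and impose both its multiplicativity and the equation $uv_0=v$ degree by degree.

Let $\cA$ be the coordinate ring of $U_\lambda$, and $\cB$ that of the closed subscheme of $V$ formed by the points with limit $v_0$. By \eqref{attr}, they are finitely generated graded algebras, with no terms of negative degree and with $\cA_0=\cB_0=R$. So all $\cA_d$ and $\cB_d$ are finite $R$-modules. The group law of $U_\lambda$ and its action on that subscheme commute with $\lambda$. Hence they are given by graded algebra homomorphisms
$$
\Delta:\cA\to\cA\otimes\cA,\qquad\rho:\cB\to\cA\otimes\cB .
$$
We view $v$ and $v_0$ as algebra homomorphisms $\cB\to R$. Then $v_0$ is the projection onto $\cB_0$, and the identity of $U_\lambda$ is the projection $\varepsilon$ onto $\cA_0$.

For an $R$-algebra $Q$, and $R$-linear maps $u,u':\cA\to Q$ and $w:\cB\to Q$, we have the usual convolutions
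$$
u*u':=(u\otimes u')\circ\Delta,\qquad u*w:=(u\otimes w)\circ\rho,
$$
where the two values are multiplied in $Q$. The set $N(Q)$ of linear maps $u:\cA\to Q$ with $u(1)=1$ is a group with identity $\varepsilon$, acting on $\Hom_R(\cB,Q)$. The inverse of $u$ is $\sum_{j\geq0}(\varepsilon-u)^{*j}$, a finite sum in each degree. The multiplicative maps form the subgroup $U_\lambda(Q)$. There is an analogous group for the graded bialgebra $\cA\otimes\cA$, and there are two homomorphisms $\alpha,\beta$ from $N(Q)$ to it:
$$
\alpha(u)(f\otimes f'):=u(ff'),\qquad\beta(u)(f\otimes f'):=u(f)u(f').
$$
Set $\delta(u):=\alpha(u)-\beta(u)$ and, for $d\geq1$,
$$
\begin{array}{l}
T_d(Q):=\{u\in N(Q):\delta(u)\mbox{ and }u*v_0-v\mbox{ vanish in degrees}<d\},\\[2pt]
K_d(Q):=\{h\in N(Q):\delta(h)\mbox{ and }h*v_0-v_0\mbox{ vanish in degrees}<d\}.
\end{array}
$$
Agreement in degrees $<d$ is preserved by convolution. So the condition on $\delta$ defines a subgroup of $N(Q)$, in which $K_d(Q)$ is the stabilizer of the class of $v_0$. Thus $K_d(Q)$ is a group, and $T_d(Q)$ is either empty or a left coset of it. Note that $T_1(Q)=N(Q)$.

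For a given $d$, choose finite sets of generators of the modules $(\cA\otimes\cA)_d$ and $\cB_d$, with $r$ elements in total. For $u\in T_d(Q)$, let $\psi(u)\in Q^r$ list the values of $\delta(u)$ and of $u*v_0-v$ on these generators. Then $u\in T_{d+1}(Q)$ if and only if $\psi(u)=0$. For $h\in K_d(Q)$, define $\varphi(h)\in Q^r$ in the same way from $\delta(h)$ and $h*v_0-v_0$. We have
$$
\begin{array}{rcl}
\delta(u*h)&=&\delta(u)*\alpha(h)+\beta(u)*\delta(h),\\[2pt]
u*h*v_0-v&=&(u*v_0-v)+u*(h*v_0-v_0).
\end{array}
$$
If a map vanishes in degrees $<d$, convolution with an element of the above groups does not change it in degree $d$, because such an element differs from the identity only in positive degrees. Therefore
\begin{equation}\label{add}
\psi(u*h)=\psi(u)+\varphi(h),\qquad\mbox{for }u\in T_d(Q),\ h\in K_d(Q).
\end{equation}
The same computation with $v_0$ in place of $v$ shows that $\varphi$ is a homomorphism. For $a\in Q$, let $h^{[a]}$ be the map that equals $a^jh$ in each degree $j$. Since $\rho$ and the product of $\cA$ are graded, and $v_0$ vanishes in positive degrees,
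\begin{equation}\label{scale}
h^{[a]}\in K_d(Q)\quad\mbox{and}\quad\varphi(h^{[a]})=a^d\varphi(h),\qquad\mbox{for }h\in K_d(Q).
\end{equation}

We now use the hypothesis. The solutions of $uv_0=v$ in $U_\lambda(R/I)$, for $I\in\cI$, form an inverse system of nonempty finite sets, so there is a compatible family of solutions $(u_I)_{I\in\cI}$. Fix $n\geq1$ such that $\cB$ is generated in degrees $\leq n$, and $\cA$ has a presentation by homogeneous generators $z_i$ of positive degree and homogeneous relations, all of degree $\leq n$. We prove the following by induction, for $d=1,\hdots,n+1$:
\begin{quote}
$(P_d)$ For every $I\in\cI$, there is some $u\in T_d(R)$ whose reduction modulo $I$ agrees with $u_I$ in degrees $\leq n$.
\end{quote}

For $(P_1)$, take a finite presentation of the module $\cA_1\oplus\cdots\oplus\cA_n$. It identifies the linear maps from this module to $Q$ with the solutions $y\in Q^s$ of a system $Hy=0$, where $H$ is a matrix over $R$. Given $I$, let $I'$ be as in (iii), for $d=1$ and $L=HR^s$. Lift the vector representing $u_{I'}$ to some $y\in R^s$. Then $Hy\in IL$, so $Hy=Hy'$ with $y'\in IR^s$. The solution $y-y'$ defines the required $u$, which we take to be zero in degrees $>n$.

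Assume $(P_d)$, with $d\leq n$, and set $L:=\varphi(K_d(R))$. By \eqref{scale}, claim (iii) applies to $L$. By \eqref{add}, $\psi(T_d(R))$ is a coset of $L$. The vector $\psi(u)$ depends only on the values of $u$ in degrees $\leq d$, and $\psi(u_I)=0$. So $(P_d)$ shows that this coset meets $IR^r$ for every $I\in\cI$. By the first part of (iii), the coset is $L$ itself.

Given $I$, take $I'$ from the second part of (iii), and let $u\in T_d(R)$ be given by $(P_d)$ for $I'$. Then $\psi(u)\in L\cap I'R^r$, so
$$
\psi(u)=\sum_{j=1}^ma_j^d\varphi(h_j)=\varphi(h),\qquad h:=h_1^{[a_1]}*\cdots*h_m^{[a_m]},
$$
for some $a_j\in I$ and $h_j\in K_d(R)$. By \eqref{add}, $u*h^{-1}\in T_{d+1}(R)$. Since all $a_j$ belong to $I$, the map $h$ reduces to $\varepsilon$ modulo $I$. So $u*h^{-1}$ has the same reduction as $u$, and $(P_{d+1})$ follows.

Finally, take $u\in T_{n+1}(R)$. As $u$ is multiplicative in total degree $\leq n$, the values $u(z_i)$ satisfy the defining relations of $\cA$. They give a point $u'\in U_\lambda(R)$, which agrees with $u$ in degrees $\leq n$. The algebra homomorphisms $u'*v_0$ and $v$ then agree on generators of $\cB$, so $u'v_0=v$.
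\end{itemize}
\end{proof}

We first apply Theorem \ref{main} to matrix equations. Let $\Lambda$ be an associative unital $R$-algebra, not necessarily commutative, which is free of finite rank as an $R$-module and has an $R$-linear involution. Let $\star$ be the associated conjugate transpose. The choice $\Lambda=R$ gives the transpose, and $R=\RR$ allows for complex and quaternion matrices.

\begin{corollary}\label{matrices}
Let $M_1,\hdots,M_\ell$ be square matrices over $\Lambda$, partitioned into blocks of sizes $n_j\times n_{j'}$, for $1\leq j,j'\leq s$. Assume that the blocks with $j+j'>s+1$ are zero, and let $M_i^0$ be obtained from $M_i$ by keeping only those with $j+j'=s+1$. If there is an invertible matrix $S$ over $\Lambda$ with $SM_i^0S^\star=M_i$ for all $i$, then there is a block upper triangular one with identity diagonal blocks.
\end{corollary}

\begin{proof}
Let $G(Q)=\GL_n(Q\otimes_R\Lambda)$, with $n=\sum n_j$, act on $\ell$-tuples of matrices by $\star$-congruence. Let $\lambda(t)$ be block diagonal, with blocks $t^{s+1-2j}I_{n_j}$. It multiplies the $(j,j')$ block of $M_i$ by $t^{2(s+1-j-j')}$, so the limit of $M_i$ is $M_i^0$. Conjugation by $\lambda(t)$ multiplies the $(j,j')$ block of $S$ by $t^{2(j'-j)}$, so $U_\lambda$ is the block upper unitriangular group. Apply (b) $\Rightarrow$ (a).
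\end{proof}

For $s=2$ this is the theorem in \cite{deteran}, now over $\Lambda$ and in any characteristic. For $s=3$ it says that the quadratic system
\begin{equation}\label{quadratic}
\left\{\begin{array}{rcl}
A_iX+X^\star B_i+Y^\star D_iY&=&C_i\\
A_iZ+Y^\star D_i&=&E_i\\
D_iY+Z^\star B_i&=&F_i
\end{array}\right.,\qquad i=1,\hdots,\ell,
\end{equation}
has a solution $(X,Y,Z)$ over $\Lambda$ if and only if the matrices
$$
\begin{bmatrix}C_i&E_i&A_i\\F_i&D_i&0\\B_i&0&0\end{bmatrix}\qquad\mbox{and}\qquad
\begin{bmatrix}0&0&A_i\\0&D_i&0\\B_i&0&0\end{bmatrix},\qquad i=1,\hdots,\ell,
$$
are simultaneously $\star$-congruent. Here $Y^\star$, $X^\star$, and $Z^\star$ are the $(1,2)$, $(1,3)$, and $(2,3)$ blocks of $S$.

This example also shows the limits of conditions (c) and (d). Take $\Lambda=R$ of characteristic $2$, $\ell=1$, and scalar blocks $A_1=B_1=D_1=1$, $E_1=F_1=0$, $C_1=c$. Then \eqref{quadratic} is consistent if and only if $c$ is a square. With $R=\FF_2(c)$ and $R'=R(\sqrt c)$, we see that smoothness cannot be omitted from (c). With $R=\FF_2[c]$, we see that maximal ideals are not enough in (d).

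Since Theorem \ref{main} holds over all rings, it can be applied to generic data. This gives a single polynomial formula for a solution, even when the hypothesis is satisfied only approximately. Let $V^+$ be the closed subscheme of $V$ where the functions of negative degree vanish, that is, where $\Lim_\lambda$ exists.

\begin{corollary}\label{formula}
Let $R,G,V,\lambda$ be as in Theorem {\rm\ref{main}}, with $V$ embedded as a closed subscheme of affine $m$-space. Assume that $U_\lambda$ is isomorphic, as a scheme, to an affine space. Then there are a morphism $u:G\times V^+\to U_\lambda$ and an $m\times m$ matrix $\Phi$ of regular functions on $G\times V^+$ such that, identically in $g$ and $v$,
$$
u(g,v)\,v_0-v=\Phi(g,v)\,(gv_0-v),\qquad\mbox{where }v_0=\Lim_\lambda v .
$$
\end{corollary}

\begin{proof}
Let $Q$ be the coordinate ring of $G\times V^+$, let $(g,v)$ be the universal $Q$-point, and let $J$ be the ideal generated by the $m$ coordinates of $gv_0-v$. Over $Q/J$ condition (b) holds, so there is a solution in $U_\lambda(Q/J)$. It lifts to some $u\in U_\lambda(Q)$, because $U_\lambda$ is an affine space. The coordinates of $uv_0-v$ belong to $J$, and this gives $\Phi$.
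\end{proof}

The assumption on $U_\lambda$ holds in Corollary \ref{matrices}. So, for real or complex matrices of fixed sizes, an approximate $\star$-congruence $S$ with error $\eta$ gives an approximate solution of \eqref{quadratic} with residual $O(\eta)$. The size of this solution and the implied constant are bounded when $S$, $S^{-1}$, and the coefficients are bounded. No constant rank hypothesis is needed. Our proof does not bound the degree of the formula.

The next result answers the question in \cite[Remark 3.4]{bmrt}, and removes the hypothesis on the stabilizer from \cite[Theorem 1.5(iv)]{bhmr}. As in those papers, the points need not be rational. The order relation studied there coincides with accessibility \cite[Lemma 3.3]{bhmr}.

\begin{corollary}\label{fields}
Let $\FF$ be any field, and let an affine group scheme $G$ act on an affine scheme $V$, both of finite type over $\FF$.
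\begin{itemize}
\item[{\rm(a)}] Let $v\in V(\overline\FF)$, and let $\lambda$ be a cocharacter defined over $\FF$. If $\Lim_\lambda v$ exists and belongs to $G(\FF)v$, then it belongs to $U_\lambda(\FF)v$.
\item[{\rm(b)}] Accessibility, through elements of $G(\FF)$ and cocharacters defined over $\FF$, is a partial order on the $G(\FF)$-orbits in $V(\overline\FF)$.
\end{itemize}
\end{corollary}

\begin{proof}
The finitely many points involved in (a), or in a chain, lie in $V(\FF')$ for a finite extension $\FF'$ of $\FF$. Replacing $V$ by the Weil restriction $Q\mapsto V(Q\otimes_\FF\FF')$, which is again an affine $G$-scheme of finite type, we may assume that they are rational. Then (a) is a case of Theorem \ref{main}. For (b), only antisymmetry needs a proof. Two mutually accessible points lie on a closed chain $w_0,\hdots,w_r=w_0$. Going round the chain, $w_{j-1}$ is accessible from $\Lim_{\lambda_j}w_{j-1}$. By the implication (c) $\Rightarrow$ (b) of Theorem \ref{main}, $w_{j-1}$ and $w_j$ are in the same $G(\FF)$-orbit, for every $j$.
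\end{proof}

We finish with the nonlinear form of Miyata's theorem, for which we use a non-reductive group. Let $M$ be an $R$-module with finitely many multilinear operations $m_i:M^{\otimes n_i}\to M$. By a {\em finite filtration} we mean a decreasing chain of submodules $(M^j)_{j\in\ZZ}$, equal to $M$ for small $j$ and to $0$ for large $j$, such that
$$
m_i(M^{j_1},\hdots,M^{j_{n_i}})\subseteq M^{j_1+\cdots+j_{n_i}} .
$$
The module $\gr M:=\bigoplus_jM^j/M^{j+1}$ inherits the operations. Below, isomorphisms are required to be linear and to preserve the operations, but not the filtrations.

\begin{theorem}\label{split}
Let $R$ be a commutative ring, and let $M$ be an $R$-module with finitely many multilinear operations and a finite filtration, such that the module $\gr M$ is finitely presented. The following conditions are equivalent:
\begin{itemize}
\item[{\rm(a)}] There are submodules $M_j$ such that $M^j=M_j\oplus M^{j+1}$ and $m_i(M_{j_1},\hdots,M_{j_{n_i}})\subseteq M_{j_1+\cdots+j_{n_i}}$, for all indices.
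\item[{\rm(b)}] $M$ is isomorphic to $\gr M$.
\item[{\rm(c)}] $R'\otimes M$ is isomorphic to $R'\otimes\gr M$ over some smooth, faithfully flat $R$-algebra $R'$.
\end{itemize}
If $R$ is finitely generated as a ring, they are also equivalent to:
\begin{itemize}
\item[{\rm(d)}] $(R/I)\otimes M$ is isomorphic to $(R/I)\otimes\gr M$, for every ideal $I$ of finite index.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c) and (d). For the converses, we encode $M$ and $\gr M$ as a point and its limit.

Choose a presentation $E\stackrel{\partial_0}{\longrightarrow}P\stackrel{\pi_0}{\longrightarrow}\gr M\to0$ by graded free modules of finite rank and maps of degree zero. Lift $\pi_0$ to $\pi:P\to M$ with $\pi(P_j)\subseteq M^j$. By descending induction, $\pi(P_{\geq j})=M^j$. For each basis vector $x\in E_j$ we have $\pi\partial_0x\in M^{j+1}$, so we can choose $\partial x\in\partial_0x+P_{>j}$ with $\pi\partial x=0$. If $y\in P_{\geq j}$ and $\pi y=0$, then the component of $y$ in $P_j$ is $\partial_0x$ for some $x\in E_j$, and $y-\partial x\in P_{>j}$. Hence $E\stackrel{\partial}{\longrightarrow}P\stackrel{\pi}{\longrightarrow}M\to0$ is exact.

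Add to both presentations the identity map of a second copy of $P$, on which $\pi$ and $\pi_0$ are zero. Then add a second copy of the resulting $E$, on which $\partial$ and $\partial_0$ are zero. We keep the same notation, and all the above properties still hold. Now lift each $m_i$ through $\pi$ to a map $\mu_i:P^{\otimes n_i}\to P$ that does not lower degrees. Its component $\mu_i^0$ of degree zero lifts the corresponding operation of $\gr M$ through $\pi_0$. Set
$$
\begin{array}{l}
V:=\Hom(E,P)\times\prod_i\Hom(P^{\otimes n_i},P),\\[2pt]
G:=\left(\prod_i\Hom(P^{\otimes n_i},E)\right)\rtimes(\GL(E)\times\GL(P)).
\end{array}
$$
Here $\GL(E)\times\GL(P)$ acts by change of bases, and $(\eta_i)$ sends a point $(\partial',(\mu_i'))$ to $(\partial',(\mu_i'+\partial'\eta_i))$. Let $\lambda(t)$ multiply $E_j$ and $P_j$ by $t^j$. Then $v:=(\partial,(\mu_i))$ has the limit $v_0:=(\partial_0,(\mu_i^0))$.

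We claim that, for any $R$-algebra $Q$, an isomorphism $\theta:Q\otimes\gr M\to Q\otimes M$ implies $v\in G(Q)v_0$. We work over $Q$, where both presentations remain exact, and use Fitting's classical device: if $f,f'$ are surjections from a free module $F$ onto the same module, then $(f,0)$ and $(f',0)$ differ by an automorphism of $F\oplus F$. Indeed, each of $f,f'$ factors through the other, so block column operations give $(f,0)\to(f,f')\to(0,f')\to(f',0)$. Thanks to the added summands, this applies first to $\pi$ and $\theta\pi_0$, giving an automorphism $b$ of $P$ with $\pi b=\theta\pi_0$. It then applies to the surjections $\partial$ and $b\partial_0$ onto the kernel of $\pi$, giving an automorphism $a$ of $E$ with $\partial a=b\partial_0$. So $(a,b)v_0=(\partial,(\mu_i'))$, where $\mu_i'$ is another lift of $m_i$. Therefore $\mu_i-\mu_i'=\partial\eta_i$ for some $\eta_i$, which proves the claim.

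By the claim and Theorem \ref{main}, each of (c) and (d) gives $v=uv_0$ for some $u=(\eta_i)(a,b)\in U_\lambda(R)$. In particular, $b-1$ strictly raises degrees. The identity $v=uv_0$ shows that $b$ induces an isomorphism $\theta':\gr M\to M$, preserving the operations, with $\theta'\pi_0=\pi b$. For $y\in P_j$ we have $\theta'\pi_0y\in\pi y+M^{j+1}$. So $\theta'$ restricts to a section of $M^j\to M^j/M^{j+1}$, and the submodules $M_j:=\theta'(M^j/M^{j+1})$ satisfy (a).
\end{proof}

Miyata's theorem is the case of (b) $\Rightarrow$ (a) where all operations are unary and the filtration has two steps. For the lower central series of a finite-dimensional nilpotent Lie algebra, and field extensions in characteristic zero, the descent of (a) is due to Cornulier \cite[Theorem 1.4]{cornulier}. As a further example, let $M$ be an associative or Lie algebra that is a finite module over a Noetherian ring, and let $J$ be an ideal whose product with itself is zero. Applying Theorem \ref{split} with $M^0=M$, $M^1=J$, and $M^2=0$, we conclude that $J$ has a complementary subalgebra if and only if $M$ is isomorphic, as an algebra, to the semidirect product of $M/J$ and $J$.

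\begin{thebibliography}{99}

\bibitem{bhmr} M.\ Bate, S.\ Herpel, B.\ Martin, G.\ R\"ohrle.
\newblock Cocharacter-closure and the rational Hilbert--Mumford theorem.
\newblock {\em Math. Z.}, 287:39--72 (2017).

\bibitem{bmrt} M.\ Bate, B.\ Martin, G.\ R\"ohrle, R.\ Tange.
\newblock Closed orbits and uniform $S$-instability in geometric invariant theory.
\newblock {\em Trans. Amer. Math. Soc.}, 365:3643--3673 (2013).

\bibitem{cgp} B.\ Conrad, O.\ Gabber, G.\ Prasad.
\newblock {\em Pseudo-reductive Groups}, 2nd ed.
\newblock Cambridge University Press (2015).

\bibitem{cornulier} Y.\ Cornulier.
\newblock Gradings on Lie algebras, systolic growth, and cohopfian properties of nilpotent groups.
\newblock {\em Bull. Soc. Math. France}, 144:693--744 (2016).

\bibitem{deteran} F.\ De Ter\'an.
\newblock A note on the consistency of a system of $\star$-Sylvester equations.
\newblock arXiv:1411.0420 (2014).

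\bibitem{dd} F.\ De Ter\'an, F.\ M.\ Dopico.
\newblock Consistency and efficient solution of the Sylvester equation for $\star$-congruence.
\newblock {\em Electron. J. Linear Algebra}, 22:849--863 (2011).

\bibitem{dfks} A.\ Dmytryshyn, V.\ Futorny, T.\ Klymchuk, V.\ V.\ Sergeichuk.
\newblock Generalization of Roth's solvability criteria to systems of matrix equations.
\newblock {\em Linear Algebra Appl.}, 527:294--302 (2017).

\bibitem{dk} A.\ Dmytryshyn, B.\ K{\aa}gstr\"om.
\newblock Coupled Sylvester-type matrix equations and block diagonalization.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 36:580--593 (2015).

\bibitem{greenberg} M.\ J.\ Greenberg.
\newblock Schemata over local rings.
\newblock {\em Ann. of Math.}, 73:624--648 (1961).

\bibitem{ega} A.\ Grothendieck.
\newblock \'El\'ements de g\'eom\'etrie alg\'ebrique IV, parts 3 and 4.
\newblock {\em Publ. Math. IH\'ES}, 28 (1966) and 32 (1967).

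\bibitem{guralnick} R.\ M.\ Guralnick.
\newblock Roth's theorems for sets of matrices.
\newblock {\em Linear Algebra Appl.}, 71:113--117 (1985).

\bibitem{gustafson} W.\ H.\ Gustafson.
\newblock Roth's theorems over commutative rings.
\newblock {\em Linear Algebra Appl.}, 23:245--251 (1979).

\bibitem{miyata} T.\ Miyata.
\newblock Note on direct summands of modules.
\newblock {\em J. Math. Kyoto Univ.}, 7:65--69 (1967).

\bibitem{rosenblum} M.\ Rosenblum.
\newblock The operator equation $BX-XA=Q$ with selfadjoint $A$ and $B$.
\newblock {\em Proc. Amer. Math. Soc.}, 20:115--120 (1969).

\bibitem{roth} W.\ E.\ Roth.
\newblock The equations $AX-YB=C$ and $AX-XB=C$ in matrices.
\newblock {\em Proc. Amer. Math. Soc.}, 3:392--396 (1952).

\bibitem{springer} T.\ A.\ Springer.
\newblock {\em Linear Algebraic Groups}, 2nd ed.
\newblock Birkh\"auser (1998).

\bibitem{steinberg} R.\ Steinberg.
\newblock Endomorphisms of linear algebraic groups.
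\newblock {\em Mem. Amer. Math. Soc.}, 80 (1968).

\bibitem{wimmer} H.\ K.\ Wimmer.
\newblock Roth's theorems for matrix equations with symmetry constraints.
\newblock {\em Linear Algebra Appl.}, 199:357--362 (1994).

\end{thebibliography}
\end{document}
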